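# Learning the Baseline Hazard in Gaussian Process Survival Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Fernández, Rivera and Teh model a hazard function as a parametric baseline multiplied by the sigmoid of a Gaussian process. We ask whether the data can tell the two factors apart. The scale of the baseline looks unidentifiable, since the second factor can absorb any increase in it. We show that under the squared exponential kernel it is identified through Picard's theorem, and we give matching upper and lower bounds on the rate at which the posterior learns it. With $n$ censored observations, the error is $n^{-1/2+1/d+o(1)}$ if the true latent function is a polynomial of degree $d\ge3$. For $d=1,2$ it tends to zero more slowly than any power of $n$. If the truth is drawn from the prior, the error is $n^{-1/2+(1/2+o(1))\log\log\log n/\log\log n}$ under any prior on the kernel hyperparameters, and no estimator does better. In contrast, if the kernel is fixed and the parametric model is exactly right, the posterior converges to half of the true scale.

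## 1 Introduction

Semiparametric models for survival times try to combine a few parameters that a practitioner can read with an infinite-dimensional part that protects against misspecification. In the model of Fernández, Rivera and Teh [8], the hazard is $\lambda_0(t)\sigma(l(t))$, where $\lambda_0$ is an exponential or Weibull baseline, $\sigma$ is the logistic function and $l$ is a centred Gaussian process. Given the baseline, the prior mean of the hazard is $\lambda_0/2$. The baseline is therefore where expert knowledge enters, and it is the part offered for interpretation. Its parameters receive priors and are sampled together with $l$.

It is not clear that their posterior means anything. If we double $\lambda_0$ and halve $\sigma(l)$, the likelihood is unchanged. On any bounded interval, the new latent function is as smooth as the old one and lies in the support of the prior. This is the usual picture of a partially identified parameter, whose posterior one expects to stay spread over an interval [13].

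The existing theory concerns the product of the two factors. Fernández and Teh [9] prove posterior consistency for the survival functions. For the closely related sigmoidal Gaussian Cox process [1], Kirichenko and van Zanten [16] obtain adaptive contraction rates for the intensity, and later work covers non-identically distributed data [12] and covariates [11]. These results do not recover the scale. The prior mass argument in [16], for instance, simply places it at twice the maximum of the true intensity.

A scale multiplying a logistic curve also appears in the analysis of presence-only data. There it is identified by assuming that the logit is linear [17], a device criticised in [14]. Another line of work studies the parameters of a covariance kernel on a bounded domain [19, 20]. As far as we know, neither gives identification, or a rate, for a scale multiplying the sigmoid of a Gaussian process.

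In this paper we answer the question for the squared exponential kernel, which is the one used in [8]. Its paths are entire functions, and Picard's theorem then identifies the baseline unless the latent function is constant. By Doob's theorem this gives consistency for almost every truth, but no rate. Our main tool is a form of Picard's theorem that tolerates errors on a real interval (Proposition 5). We use it to find the posterior rate for fixed truths (Proposition 2), and the optimal rate for truths drawn from the prior (Proposition 4). The simpler the latent function, the more slowly the baseline is learned. When the latent function is zero, so that the expert's model needs no correction, the posterior concentrates on the wrong value (Proposition 3).

## 2 Model

We write the exponential and Weibull models of [8], without covariates, as

$$
\lambda(t)=\theta t^{\alpha-1}\sigma(l(t)),\qquad l\sim\mathcal{GP}(0,\kappa),\qquad \kappa(t)=v^2e^{-t^2/2\phi^2},\tag{1}
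$$

where $\sigma(x)=(1+e^{-x})^{-1}$. The scale $\theta$, which is $2\Omega$ or $2\beta$ in [8], has a gamma prior. In the exponential model $\alpha=1$, and in the Weibull model $\alpha$ is uniform on $(0,\bar\alpha)$. All our statements hold for both. The parameters $\theta,\alpha,l$ are independent under the prior $\Pi$. The hyperparameters $v,\phi$ are fixed, except in Section 3.3.

The survival times $T_1,\dots,T_n$ are i.i.d. with hazard $\lambda$ and cumulative hazard $\Lambda$. They are right censored by independent i.i.d. times $U_i\in(0,\tau]$ with $\mathbf P(U_i=\tau)>0$, so $\tau$ is the end of the study. The data $D_n$ consist of $Y_i=\min(T_i,U_i)$ and $\delta_i=1\{T_i\le U_i\}$. We denote the true parameter by $(\theta_*,\alpha_*,g)$, and its hazard and cumulative hazard by $\lambda_*$ and $\Lambda_*$.

The Gaussian process has the expansion

$$
l=\sum_{j\ge0}\xi_je_j,\qquad e_j(z)=v\,e^{-z^2/2\phi^2}\frac{(z/\phi)^j}{\sqrt{j!}},\qquad \xi_j\overset{iid}{\sim}\mathcal N(0,1).
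$$

Let $\mathcal A$ be the class of functions $\sum a_je_j$ whose coefficients are real and grow at most polynomially. It contains almost every path of the process and the whole reproducing kernel Hilbert space. Its members are entire: if $|a_j|\le A(1+j)^m$, the Cauchy–Schwarz inequality with weights $2^{-j}$ gives

$$
\Big|\sum_j a_je_j(z)\Big|\le C_m\,vA\,e^{3|z|^2/2\phi^2},\qquad z\in\mathbb C.\tag{2}
$$

Conversely, a function $h$ analytic on $|z|\le r$ has an expansion $\sum a_j(h)e_j$ there, and Cauchy's estimate gives

$$
|a_j(h)|\le v^{-1}\sqrt{j!}\,(\phi/r)^j\max_{|z|=r}\big|e^{z^2/2\phi^2}h(z)\big|.\tag{3}
$$

Taking $r=\phi\sqrt j$ shows that $\mathcal A$ contains all real polynomials and all finite sums of sines and cosines.

**Proposition 1.** *Let $l$ and $g$ be entire and real on $\mathbb R$, with $g$ not constant. If $\lambda=\lambda_*$ on $(0,\tau]$, then $(\theta,\alpha,l)=(\theta_*,\alpha_*,g)$.*

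*Proof.* Letting $t\to0$ gives $\alpha=\alpha_*$. Taking reciprocals and continuing analytically, we get
$$e^{-g}/\theta_*=e^{-l}/\theta+(1/\theta-1/\theta_*)\quad\text{on }\mathbb C.$$
The left side is a non-constant entire function that omits both $0$ and $1/\theta-1/\theta_*$. By Picard's theorem these values coincide. Hence $\theta=\theta_*$, and then $l=g$. ∎

### 2.1 Notation

Let $d$ be the degree of $g$, with $d=\infty$ if $g$ is not a polynomial. We write $\|f\|$ for the supremum norm on $[0,\tau]$, $\|f\|_{C^m}$ for the corresponding $C^m$ norm, and $M(r,f)=\max_{|z|\le r}|f(z)|$.

Let $k=k_n$ be the largest integer with $k!\le n$. Then
$$(k/e)^k\le n\le(2k)^k,\qquad k\sim\log n/\log\log n.$$
For non-constant $g$ and large $n$, define the radius $R_n$ by
$$M(R_n,g)=k.$$
Then $R_n\to\infty$, with $R_n\asymp k^{1/d}$ if $d<\infty$ and $R_n=k^{o(1)}$ if $d=\infty$.

Positive constants $c,C$ may depend on the truth and the model, but not on $n$, and may change from line to line. We write $\varepsilon_n$ for $(\log n)^C/\sqrt n$, with the same convention. Inequalities are asserted for large $n$. We say that the posterior *concentrates* on a sequence of sets if their posterior probability tends to one in probability.

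## 3 Inference on the baseline

### 3.1 Non-constant latent functions

Our first main result gives the posterior error from both sides. It is proved in the appendix, as are Propositions 3 to 5.

**Proposition 2.** *Let $g\in\mathcal A$ be non-constant. The posterior concentrates on the parameters with $|\alpha-\alpha_*|\le\varepsilon_n$ and*

$$
\begin{aligned}
n^{-1/2}(cR_n)^k&\le|\theta-\theta_*|\le n^{-1/2}(CR_n)^k&&\text{if }3\le d\le\infty,\\
\exp(-Ck^{d/2})&\le|\theta-\theta_*|\le\exp(-ck^{d/2})&&\text{if }d=1,2.
\end{aligned}
$$

*Moreover, if $d\ge3$ then, in probability,*

$$
\sup_{x}\Pi\big(|\theta-x|\le n^{-1/2}(cR_n)^k\,\big|\,D_n\big)\to0.\tag{4}
$$

The Weibull shape is thus learned at the parametric rate up to logarithms, while the scale never is. Equation (4) shows that for $d\ge3$ the lower bound describes the width of the posterior, and is not just a bias.

### 3.2 Constant latent functions

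If $g$ is constant, every $\theta>\theta_*\sigma(g)$ reproduces the true hazard with another constant latent function. One might expect the posterior to spread over this half-line. Instead it collapses onto the endpoint.

**Proposition 3.** *Let $g$ be constant and put $\mu=\theta_*\sigma(g)$. The posterior concentrates on the parameters with $|\alpha-\alpha_*|\le\varepsilon_n$ and $|\theta-\mu|\le e^{-c\sqrt k}$.*

For example, suppose the survival times are exactly exponential with rate $\Omega_*$. In the notation of [8], this is the baseline $2\Omega_*$ with $g=0$. The posterior of $\Omega$, the rate on which the model is centred, converges to $\Omega_*/2$.

### 3.3 Adding hyperparameters

We now give $(v,\phi)$ an arbitrary prior on $(0,\infty)^2$, independent of $(\theta,\alpha)$. This includes the gamma and log-normal priors of [8]. Put
$$\gamma_n=\frac{\log n\,\log\log\log n}{2\log\log n}.$$

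**Proposition 4.** *Draw the truth from the hierarchical prior, draw $D_n$ from the model, and draw $\theta$ from the posterior. Then*
$$\frac{\log\big(\sqrt n\,|\theta-\theta_*|\big)}{\gamma_n}\to1\quad\text{in probability.}$$
*Moreover, for every $\epsilon>0$ and every estimator $\hat\theta_n$, even a randomised one that knows the true hyperparameters,*
$$\mathbf P\big(\sqrt n\,|\hat\theta_n-\theta_*|\le e^{(1-\epsilon)\gamma_n}\big)\to0.$$

## 4 Approximate identification

The upper bounds in Propositions 2 and 4 come from a deterministic statement. Fix $B,b\ge1$ and put $L=(\log n)^b$. Let $\mathcal S_n$ be the set of parameters $(\theta,\alpha,l)$, with $l$ entire and real on $\mathbb R$, such that

$$
\theta\le L,\qquad |l(z)|\le BLe^{B|z|^2}\ \text{ on }\mathbb C,\qquad\|\Lambda-\Lambda_*\|\le L/\sqrt n.
$$

**Proposition 5.** *Let $g$ be entire, real on $\mathbb R$ and non-constant, with $|g(z)|\le Be^{B|z|^2}$. Then, uniformly on $\mathcal S_n$,*

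$$
|\theta-\theta_*|\le\begin{cases}n^{-1/2}(CR_n)^k&\text{if }3\le d\le\infty,\\ \exp(-ck^{d/2})&\text{if }d=1,2.\end{cases}
$$

The proof of Proposition 1 does not adapt directly. A small error on an interval can be extrapolated to a large disc when the function grows moderately [3, 7], but $e^{-l}$ may grow doubly exponentially. We therefore remove the exponentials by differentiation before leaving the real line, following the idea of Borel's approach to Picard's theorem [4]. With $p=l'$ and $q=l'-g'$, this gives
$$g'=\frac{q'}q-\frac{p'}p-\frac{W}{pq},$$
where $W$ is small on $[0,\tau]$ and grows moderately. On a suitable circle, the two logarithmic derivatives have integrals of order $k$. On a circle of radius a large multiple of $R_n$, this is too little to account for $g'$. The last term must then be large, which forces $q$ to be small.

## 5 Examples

### 5.1 Rates for particular truths

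For a fixed kernel, Propositions 2 and 3 give the following table. The radius in the last row is computed in Appendix D.

| True latent function | Order of $R_n$ | Posterior error in $\theta$ |
|---|---|---|
| constant | – | tends to $\theta_*(1-\sigma(g))$ |
| linear | $k$ | $\exp(-\Theta(\sqrt k))$ |
| quadratic | $k^{1/2}$ | $\exp(-\Theta(k))$ |
| polynomial of degree $d\ge3$ | $k^{1/d}$ | $n^{-1/2+1/d}\,e^{O(k)}$ |
| non-constant finite sum of Fourier features | $\log k$ | $n^{-1/2}(\log k)^{k}\,e^{O(k)}$ |
| almost every prior path | $\sqrt{\log k}$ | $n^{-1/2}(\log k)^{k/2}\,e^{O(k)}$ |

### 5.2 The thinning sampler

The lower bound has a consequence for Algorithm 1 of [8]. Consider the exponential model with a fixed kernel, and let $\beta_0$ be the rate of the gamma prior. Given $l$ and the rejected points, $\theta$ is gamma with rate $\beta_0+\sum Y_i$. At stationarity, two successive values of $\theta$ are conditionally independent draws from this law. Their correlation $\varrho_n$ therefore satisfies
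$$1-\varrho_n=\frac{\mathbf E(\theta\mid D_n)}{(\beta_0+\sum Y_i)\,\mathbf{Var}(\theta\mid D_n)}.$$
A mean exceeds a median by at most one standard deviation. So for $g\in\mathcal A$ with $d\ge3$, Proposition 2 gives $1-\varrho_n\le(C/R_n)^{2k}$ with probability tending to one. For a cubic $g$ this is $n^{-2/3+o(1)}$, however well $l$ is updated.

## 6 Discussion

We have shown that the baseline of the Gaussian process survival model can be separated from its nonparametric correction, at a nearly parametric rate for typical truths. The information comes entirely from the logistic link and the analyticity of the kernel. A narrow posterior for the scale should therefore be trusted only as far as those two choices are. This adds to the cautions about the squared exponential kernel in [15].

Our results are asymptotic, and since $k$ grows slowly we make no claim about particular sample sizes. Propositions 2 and 3 assume a fixed kernel. A prior that lets $v$ approach zero could change the limit in Proposition 3, and a prior on $\phi$ could change the exponents for polynomials. These cases remain open, as do sharp rates with covariates or with unbounded follow-up.

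## A Proof of Proposition 5

Throughout the appendices we use
$$s=\frac{\theta_*}{\theta}-1,\qquad u=\log\frac{\theta\sigma(l)}{\theta_*\sigma(g)},\qquad\text{so that}\qquad\sigma(l)=(1+s)e^u\sigma(g).$$
We call an entire function $f$, which may depend on $n$, *moderate* if $|f(z)|\le e^{K(k+|z|^2)}$ for a constant $K$. Sums, products and derivatives of moderate functions are moderate, with a larger $K$. The functions $g$ and $l$ are moderate, uniformly on $\mathcal S_n$. The proof uses three lemmas, which are given after it.

*Proof.* By Lemma 1, $\|u\|_{C^2}\le\varepsilon_n$. Since $\sigma(l)<1$, it follows that $|s|\le C$. Define the entire function
$$V=(1-se^g)\,l'-g'.$$
From $u'=l'(1-\sigma(l))-g'(1-\sigma(g))$ we obtain, on $[0,\tau]$,
$$V=(1+e^g)u'+(1+s)\,l'e^g(e^u-1).$$
Hence $\|V\|_{C^1}\le\varepsilon_n$. Both claimed bounds tend to zero, and $\theta-\theta_*=-\theta_*s/(1+s)$, so it is enough to prove them for $|s|$.

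**Case $d\le2$.** Here $e^g$ is moderate, and so is $V$. By Lemma 2, for a small enough constant $c_1$,
$$M(c_1\sqrt k,V)\le n^{-1/2}(Cc_1\sqrt k)^k\le2^{-k}.$$
Suppose $s\ne0$. Choose $w$ with $e^w=1/s$ and $\operatorname{Im}w\in\{2\pi,3\pi\}$, and choose $z_0$ with $g(z_0)=w$. Then $V(z_0)=-g'(z_0)$.

We have $|g'(z_0)|\ge c$. This is clear for $d=1$. For $d=2$, write $g(z)=g_2(z-z_1)^2+g_0$ with $g_0$ real, and note that $|g'(z_0)|^2=4|g_2||w-g_0|\ge8\pi|g_2|$.

Therefore $|z_0|>c_1\sqrt k$, and so $|w|\ge ck^{d/2}$. Since $\operatorname{Im}w$ is bounded and $\operatorname{Re}w=-\log|s|\ge-C$, we get $|s|\le\exp(-ck^{d/2})$.

**Case $d\ge3$.** Put $p=l'$ and $q=l'-g'$. Since $\|g'\|>0$ and $s$ is bounded, the definition of $V$ gives $\|p\|\ge c$. Also $q=spe^g+V$, so
$$|s|\le C(\|q\|+\varepsilon_n).$$
It remains to show that $\|q\|\le n^{-1/2}(CR_n)^k$, and we may assume $\|q\|\ge1/n$.

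Consider the moderate function
$$W=q'p-p'q-g'pq.$$
When we substitute $q=spe^g+V$, the terms containing $s$ cancel and leave $W=V'p-p'V-g'pV$. Thus $\|W\|\le\varepsilon_n$.

Let $C_1$ be a constant for which Lemma 3 holds for both $p$ and $q$. Put $A=2C_1+2$ and $r=AR_n$. Since $R_n\to\infty$ and $R_n\le Ck^{1/3}$, that lemma gives a radius $\rho\in[r,2r]$ that works for both functions. We integrate $g'=q'/q-p'/p-W/(pq)$ in absolute value over this circle, and bound $W$ by Lemma 2. This gives

$$
\int_{|z|=\rho}|g'|\,|dz|\le2C_1k+\frac{n^{-1/2}(C\rho)^k}{\|q\|}.\tag{5}
$$

The left side bounds the oscillation of $g$ on the circle, and $g(0)$ is the mean of $g$ there. Using this and then the Schwarz lemma,
$$\int_{|z|=\rho}|g'|\,|dz|\ge M(\rho,g-g(0))\ge\frac{\rho}{R_n}M(R_n,g-g(0))\ge A(k-|g(0)|)\ge(2C_1+1)k.$$
Comparing with (5), we get $\|q\|\le n^{-1/2}(C\rho)^k\le n^{-1/2}(CR_n)^k$. ∎

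**Lemma 1.** *Let $g$ be as in Proposition 5, or constant. Uniformly on $\mathcal S_n$, we have $|\alpha-\alpha_*|+\|u\|_{C^2}\le\varepsilon_n$.*

*Proof.* We first record two facts. Let $J\subset[0,\tau]$ be an interval of length at least $\tau/2$, and let $f$ be analytic and bounded by $L^C$ within distance $L^{-C}$ of $J$. Truncating its Chebyshev series gives a polynomial $P$ of degree at most $N=L^{C'}$ with $\|f-P\|_{C^2(J)}\le1/n$. Markov's inequality $\sup_J|P'|\le2N^2|J|^{-1}\sup_J|P|$ then gives:

(a) $\|f\|_{C^2(J)}\le L^{C''}(\sup_J|f|+1/n)$;

(b) if $J=[0,\tau]$ and $t_0\le\tau/4N^2$, then $\|f\|\le2\sup_{[t_0,\tau]}|f|+3/n$.

Within distance $c/L$ of $[0,\tau]$ we have $|l'|\le CL$ and $|\operatorname{Im}l|\le1$. So $\sigma(\pm l)$ are analytic and bounded by one there, and the same holds for $g$. Hence $u'=l'\sigma(-l)-g'\sigma(-g)$ and
$$f(t)=\alpha-\alpha_*+tu'(t)$$
are analytic and bounded by $CL$ in this neighbourhood. Choose $t_0=L^{-C}\le c/L$ such that (b) applies to both, and put $J=[t_0,\tau]$.

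The function $\Lambda-\Lambda_*$ is analytic and bounded by $L^C$ within distance $t_0/2$ of $J$. By (a), $\lambda-\lambda_*$ and its derivative are bounded by $\varepsilon_n$ on $J$. On $J$ we also have $\lambda_*\ge L^{-C}$ and $|\lambda_*'|\le L^C$. So $\log(\lambda/\lambda_*)$ and its derivative are bounded by $\varepsilon_n$ there.

Now $f=t\,(\log(\lambda/\lambda_*))'$, so (b) gives $|\alpha-\alpha_*|=|f(0)|\le\varepsilon_n$. Consequently $u=\log(\lambda/\lambda_*)-(\alpha-\alpha_*)\log t$ and $u'$ are bounded by $\varepsilon_n$ on $J$. Applying (b) and then (a) to $u'$ bounds $u'$ and $u''$ on $[0,\tau]$, and integration bounds $u$. ∎

The next lemma is an extrapolation estimate of the kind studied in [3, 7].

**Lemma 2.** *If $f$ is moderate and $\|f\|\le\varepsilon_n$, then $M(r,f)\le n^{-1/2}(Cr)^k$ for $1\le r\le\sqrt k/2$.*

*Proof.* Let $P$ be the Taylor polynomial of $f$ of degree $k-1$. Cauchy's estimate on $|z|=\sqrt k$ gives
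$$M(r,f-P)\le2e^{2Kk}(r/\sqrt k)^k\le n^{-1/2}(Cr)^k.$$
Taking $r=\tau+1$ shows that $\|P\|\le n^{-1/2}C^k$. Bernstein's inequality for the growth of a polynomial off an interval gives $M(r,P)\le(Cr)^k\|P\|$, and the result follows. ∎

The last lemma adapts the classical minimum modulus argument [18].

**Lemma 3.** *Let $f$ be moderate with $\|f\|\ge1/n$, and let $\tau+1\le r\le k^{2/5}$. For all $\rho\in[r,2r]$ outside a set of measure at most $r/3$,*
$$\min_{|z|=\rho}|f|\ge e^{-C_1k}\|f\|\qquad\text{and}\qquad\int_{|z|=\rho}|f'/f|\,|dz|\le C_1k,$$
*where $C_1$ depends only on $K$.*

*Proof.* Since $\log M(r,f)$ is convex in $\log r$, and $M(r,f)\ge\|f\|\ge1/n$,
$$\log\frac{M(20r,f)}{M(r,f)}\le\frac{\log20}{\log(\sqrt k/r)}\,(2Kk+\log n)\le Ck.$$
Choose $z_0$ with $|z_0|=r$ and $|f(z_0)|=M(r,f)$. By Jensen's formula on $|z-z_0|\le19r$, the zeros $\zeta_1,\dots,\zeta_m$ of $f$ in $|z|\le4r$ number $m\le Ck$. Write
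$$f(z)=F(z)\prod_{j=1}^m\frac{z-\zeta_j}r.$$
Then $M(20r,F)\le M(20r,f)$ and $|F(z_0)|\ge5^{-m}M(r,f)$.

The function $\log(M(20r,F)/|F|)$ is non-negative and harmonic on $|z|<4r$, and it is at most $Ck$ at $z_0$. By Harnack's inequality it is at most $Ck$ on $|z|\le3r$, so its gradient is at most $Ck/r$ on $|z|\le2r$. On the latter disc we thus have
$$|F|\ge e^{-Ck}\|f\|,\qquad|F'/F|\le Ck/r.$$

For each $j$, the average over $\rho\in[r,2r]$ of
$$\log^+\frac{r}{\big|\rho-|\zeta_j|\big|}+\int_{|z|=\rho}\frac{|dz|}{|z-\zeta_j|}$$
is at most $2+12\pi$. By Markov's inequality, the sum of these quantities over $j$ is at most $Cm$ outside a set of measure $r/3$. Both claims follow. ∎

## B Proof of Proposition 2

With $L=(\log n)^b$, let
$$\mathcal G_n=\big\{\theta\le L,\quad|\xi_j|\le L(1+j)\text{ for all }j,\quad\|\Lambda-\Lambda_*\|\le L/\sqrt n\big\}.$$
By (2), $\mathcal G_n\subset\mathcal S_n$ for a suitable $B$. For $h$ analytic on $|z|\le r$, write $h_{<m}=\sum_{j<m}a_j(h)e_j$. Summing the terms with $j\ge m$ on the disc $|z|\le\tau+1$ and using (3) gives, for $m\ge1$ and $r\ge2(\tau+1)$,

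$$
\|h-h_{<m}\|_{C^1}\le e^{r^2/2\phi^2}M(r,h)\,(C/r)^m.\tag{6}
$$

*Proof.* By Lemma 4 below, the posterior concentrates on $\mathcal G_n$ for a suitable $b$. The upper bounds therefore follow from Proposition 5 and Lemma 1.

For the lower bounds we construct shifts that move $\theta$ and barely change the posterior density. Shifts of a Gaussian prior are used in a related way in [5]. For small $s$, define
$$w_s=g+\log(1+s)-\log(1-se^g).$$
Then $\sigma(w_s)=(1+s)\sigma(g)$, so the scale $\theta_*/(1+s)$ and the latent function $w_s$ reproduce the true hazard. For a large constant $A$, we make the following choices.

| | step $s_n$ | range $\bar s$ | terms $m$ | radius $r$ |
|---|---|---|---|---|
| $d\ge3$ | $n^{-1/2}(R_n/A)^k$ | $n^{-1/7}$ | $k$ | $R_n$ |
| $d\le2$ | $\exp(-Ak^{d/2})$ | $s_n$ | $2k$ | $\phi\sqrt{2k}$ |

In both cases $s_n\le\bar s$, since $R_n^k\le n^{1/3+o(1)}$ when $d\ge3$. Also $\bar s\,e^{M(r,g)}\to0$.

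**Approximating the shift.** Let $|s|\le\bar s$ and $0\le x\le s_n$, and put $h=w_{s+x}-w_s$. This function is analytic on $|z|\le r$, with $M(r,h)\le Cs_ne^{M(r,g)}$. We claim that, if $A$ is large enough and $\eta=e^{-\sqrt k}$,

$$
\max_{j<m}|a_j(h)|\le\eta,\qquad\|h-h_{<m}\|_{C^1}\le\eta/\sqrt n,\qquad\|h\|_{C^1}\le\eta.\tag{7}
$$

The third bound holds because $\|h\|_{C^1}\le Cs_n$.

If $d\ge3$, then $e^{r^2/2\phi^2}M(r,h)\le e^{2k}s_n$. The sequence $\sqrt{j!}\,(\phi/r)^j$ is log-convex, so for $j\le k$ it is at most $\max\{1,\sqrt n(\phi/r)^k\}$. Hence (3) and (6) give
$$|a_j(h)|\le Ce^{2k}\max\{s_n,(\phi/A)^k\},\qquad\|h-h_{<m}\|_{C^1}\le n^{-1/2}(C/A)^k.$$

If $d\le2$, then $M(r,h)\le\exp((C-A)k^{d/2})$. Using (3) with radius $\phi\sqrt j$ gives $|a_j(h)|\le Ck^{1/4}M(r,h)$, which is also clear for $j=0$. The right side of (6) is at most $(C/k)^k=n^{-1+o(1)}$.

In both cases $C$ does not depend on $A$, so (7) follows.

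**Change in the prior.** For fixed $x\in[0,s_n]$, define a map $\mathcal T_x$ on $\mathcal G_n\cap\{|s|\le\bar s\}$ by
$$\mathcal T_x(s,\alpha,l)=(s+x,\ \alpha,\ l+h_{<m}).$$
It translates $s$, and it translates $\xi_0,\dots,\xi_{m-1}$ by amounts that depend only on $s$. It is therefore injective and preserves Lebesgue measure in these coordinates. The prior density of $s$ is continuous and positive at zero. By (7), the log density of $\xi_0,\dots,\xi_{m-1}$ changes by at most $CLk^2\eta\to0$. Hence $\mathcal T_x$ multiplies the prior density by $1+o(1)$, uniformly.

**Change in the likelihood.** Let $\psi=\log\sigma$ and $f=l-w_s$. Since $\sigma(l)=e^u\sigma(w_s)$ and $\|w_s\|_{C^1}\le C$, Lemma 1 gives $\|f\|_{C^1}\le\varepsilon_n$. The map $\mathcal T_x$ changes the log hazard by
$$\Delta=\psi(w_s+f+h_{<m})-\psi(w_s+h)-\psi(w_s+f)+\psi(w_s).$$
If $h_{<m}$ is replaced by $h$, the right side becomes $fh\int_0^1\!\int_0^1\psi''(w_s+t_1f+t_2h)\,dt_1dt_2$. Therefore
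$$\|\Delta\|_{C^1}\le C\big(\|h-h_{<m}\|_{C^1}+\|f\|_{C^1}\|h\|_{C^1}\big)\le\eta\,\varepsilon_n.$$

Put $X_\Lambda(t)=\sum_i\big(\delta_i1\{Y_i\le t\}-\Lambda(Y_i\wedge t)\big)$. The log likelihood changes by

$$
\sum_i\delta_i\Delta(Y_i)-\sum_i\int_0^{Y_i}(e^\Delta-1)\,d\Lambda=\int_0^\tau\Delta\,dX_\Lambda+O(n\|\Delta\|^2).\tag{8}
$$

Under the truth, $X_{\Lambda_*}$ is a martingale with variance at most $n$. By Doob's inequality, the event $E_n=\{\|X_{\Lambda_*}\|\le L\sqrt n\}$ has probability tending to one. On $E_n$ we have $\|X_\Lambda\|\le2L\sqrt n$ throughout $\mathcal G_n$. Integration by parts then bounds (8) in absolute value by $\eta(\log n)^C$, which tends to zero.

**Conclusion.** On $E_n$, the image under $\mathcal T_x$ of any measurable subset of its domain has at least half the posterior mass of that subset. Let $J\subset[-\bar s,\bar s]$ be an interval of length at most $s_n/2k$. The images of $\mathcal G_n\cap\{s\in J\}$ for $x=s_n/k,\,2s_n/k,\dots,s_n$ are disjoint. Hence, simultaneously for all such $J$,
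$$\Pi(\mathcal G_n\cap\{s\in J\}\mid D_n)\le2/k.$$
The map $\theta\mapsto s$ is bi-Lipschitz near $\theta_*$. Taking $J$ centred at zero shows that the posterior concentrates on $|\theta-\theta_*|\ge s_n/k^2$, which gives both lower bounds. If $d\ge3$, Proposition 5 shows that $|s|\le\bar s$ on all of $\mathcal G_n$, and letting $J$ vary gives (4). ∎

The following lemma uses the prior mass and testing method of [10]. Put
$$\mathcal B_n=\{|\alpha-\alpha_*|\le n^{-1/2},\ \|u\|\le n^{-1/2}\}.$$

**Lemma 4.** *Let $g\in\mathcal A$, possibly constant.*

(a) *If $n\,\Pi(A_n)/\Pi(\mathcal B_n)\to0$, then $\Pi(A_n\mid D_n)\to0$ in probability.*

(b) *For $b$ large enough, the posterior concentrates on $\mathcal G_n$.*

*Proof.* Let $\ell_n$ be the log likelihood ratio against the truth. On $\mathcal B_n$, the function $\chi=\log(\lambda/\lambda_*)$ satisfies $|\chi(t)|\le n^{-1/2}(1+|\log t|)$. Hence
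$$-\mathbf E\ell_n=n\int_0^\tau(e^\chi-1-\chi)\,\lambda_*(t)\,\mathbf P(Y_1\ge t)\,dt\le C.$$
Since $\mathbf E\ell_n^+\le\mathbf Ee^{\ell_n}=1$, we have $\mathbf E\ell_n^-\le C$. By the inequalities of Jensen and Markov, with probability at least $1-C/\log n$,

$$
\int e^{\ell_n}d\Pi\ge\Pi(\mathcal B_n)/n.\tag{9}
$$

As $\mathbf E\int_{A_n}e^{\ell_n}d\Pi=\Pi(A_n)$, part (a) follows.

For (b), suppose that $|\theta-\theta_*|$ and $|\alpha-\alpha_*|$ are at most $1/n$, that $|\xi_j-a_j(g)|\le1/n$ for $j\le\log n$, and that $|\xi_j|\le1+j$ for $j>\log n$. Then $\|l-g\|\le C/n$. Since $\log\sigma$ is 1-Lipschitz, the parameter lies in $\mathcal B_n$. The coefficients $a_j(g)$ grow polynomially, so
$$\Pi(\mathcal B_n)\ge\exp(-(\log n)^{C_2})$$
for some $C_2\ge1$. Take $b>C_2$.

The first two conditions defining $\mathcal G_n$ fail with prior probability at most $Ce^{-cL}$, so (a) applies to them. If the third fails, the distribution function of $Y_1$ differs from the true one by at least $cL/\sqrt n$ somewhere. This is because $\mathbf P(Y_1>t)=e^{-\Lambda(t)}\mathbf P(U_1>t)$, and the last factor is bounded below on $[0,\tau)$.

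Consider the test that rejects when the empirical distribution function of the $Y_i$ deviates from the true one by half this amount. By the Dvoretzky–Kiefer–Wolfowitz inequality, both its error probabilities are at most $2e^{-cL^2}$. On the event that the test accepts and (9) holds, the posterior mass of the parameters violating the third condition has expectation at most $2ne^{-cL^2}/\Pi(\mathcal B_n)$. This tends to zero. ∎

## C Proof of Proposition 3

Where the sigmoid is flat, a given accuracy in the hazard demands less accuracy in $l$. We show that this gain in prior mass outweighs the cost of moving $l$ upwards.

Let $\Phi(x)=-\log\Pi(\|l\|\le e^{-x})$. We use two known facts.

First, by [6], the function $x\mapsto\log\nu(e^xQ)$ is concave for every centred Gaussian measure $\nu$ on $\mathbb R^m$ and every symmetric convex set $Q$. Applying this at finitely many times and passing to the limit shows that $\Phi$ is convex.

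Second, by [2, Theorem 1.1], the stationary process $Z$ with spectral density $e^{-\omega^2}$ satisfies $-\log\mathbf P(\sup_{[0,1]}|Z|\le e^{-x})\asymp x^2/\log x$ as $x\to\infty$. Our process is a multiple of $Z$ on an interval of some length $\tau'$. By stationarity and the Gaussian correlation inequality [21], the exponent on $[0,1]$ is at most $\lceil1/\tau'\rceil$ times the exponent on that interval. Thus $\Phi(x)\ge cx^2/\log x$ for large $x$.

Together these facts give a constant $c_0>0$ such that, for $x'\ge x\ge\frac14\log n$,

$$
\Phi(x')-\Phi(x)\ge(x'-x)\,\frac{\Phi(x)-\Phi(0)}x\ge c_0k\,(x'-x).\tag{10}
$$

*Proof.* Here $u=\log(\theta\sigma(l)/\mu)$. Put $y=a\sqrt k$, where $a>0$ is a small constant.

We first bound $\Pi(\mathcal B_n)$ from below. The constant function $1$ has vanishing odd coefficients, and
$$a_{2j}(1)^2=v^{-2}\binom{2j}{j}4^{-j}\le v^{-2}(1+j)^{-1/2}.$$
Its truncation $h=1_{<2k}$ therefore satisfies $\sum_ja_j(h)^2\le C\sqrt k$. By (6) with $r=\phi\sqrt{2k}$, we also have $\|1-h\|\le n^{-1+o(1)}$.

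Suppose that
$$\|l-yh\|\le\frac{e^y}{10\sqrt n},\qquad\Big|\log\frac{\theta\sigma(y)}\mu\Big|\le\frac1{2\sqrt n},\qquad|\alpha-\alpha_*|\le\frac1{\sqrt n}.$$
Then $\|l-y\|\le e^y/(9\sqrt n)\le1$. The derivative of $\log\sigma$ is at most $e^{1-y}$ on $[y-1,y+1]$, so the parameter lies in $\mathcal B_n$.

The conditions on $\theta$ and $\alpha$ have prior probability at least $c/n$. By the Cameron–Martin formula, centring a ball at $yh$ instead of zero costs at most a factor $\exp(-\frac12y^2\sum_j a_j(h)^2)$. Hence

$$
\log\Pi(\mathcal B_n)\ge-\Phi\big(\tfrac12\log n-y+\log10\big)-Cy^2\sqrt k-C\log n.\tag{11}
$$

Next, with $\varepsilon_n$ as in Lemma 1, let
$$A_n=\{\|u\|\le\varepsilon_n,\ \theta\ge\mu(1+e^{-y/2})\}.$$
On $A_n$ we have $\log\sigma(l)=\log(\mu/\theta)+u$, and both $\log\sigma(l)$ and $\log(\mu/\theta)$ are at most $-\frac14e^{-y/2}$. In this range the inverse of $\log\sigma$ has derivative $(1-e^x)^{-1}\le Ce^{y/2}$. So $l$ is within $Ce^{y/2}\varepsilon_n$ of a constant determined by $\theta$. Conditioning on $\theta$ and using Anderson's inequality,

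$$
\log\Pi(A_n)\le-\Phi\big(\tfrac12\log n-y/2-C\log\log n\big).\tag{12}
$$

Combining (10), (11) and (12), we get
$$\log\frac{n\,\Pi(A_n)}{\Pi(\mathcal B_n)}\le-\Big(\frac{c_0a}2-Ca^2-o(1)\Big)k^{3/2},$$
where $C$ does not depend on $a$. For small $a$ this tends to $-\infty$, and Lemma 4(a) gives $\Pi(A_n\mid D_n)\to0$.

By Lemmas 4(b) and 1, the posterior concentrates on $|\alpha-\alpha_*|+\|u\|\le\varepsilon_n$. On this set $\theta\ge\theta\sigma(l)\ge\mu e^{-\varepsilon_n}$, and outside $A_n$ we also have $\theta<\mu(1+e^{-y/2})$. ∎

## D Proof of Proposition 4

*Proof.* We first compute $R_n$ for a path $g$ of the process with given $(v,\phi)$. By (2), almost surely $\log M(r,g)\le Cr^2$ for large $r$. For an integer $m$, the variable $\operatorname{Re}g(im)$ is Gaussian with variance at least $v^2e^{m^2/\phi^2}$. Therefore
$$\mathbf P\big(|g(im)|\le e^{m^2/4\phi^2}\big)\le Ce^{-m^2/4\phi^2}.$$
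By the Borel–Cantelli lemma, $\log M(r,g)\asymp r^2$ almost surely. Thus $R_n\asymp\sqrt{\log k}$, and for every constant $C>0$,

$$
k\log(CR_n)\sim\tfrac12k\log\log k\sim\gamma_n.\tag{13}
$$

**Lower bound.** Given the true $(v,\phi)$ and the data, the law of $\theta_*$ is the posterior $\Pi_{v,\phi}(\cdot\mid D_n)$ for that fixed kernel. So for any estimator,
$$\mathbf P\big(\sqrt n|\hat\theta_n-\theta_*|\le e^{(1-\epsilon)\gamma_n}\big)\le\mathbf E\sup_x\Pi_{v,\phi}\big(\sqrt n|\theta-x|\le e^{(1-\epsilon)\gamma_n}\mid D_n\big).$$
By (4) and (13), the supremum tends to zero in probability for almost every truth. Dominated convergence proves the second claim. A posterior draw is a randomised estimator, so this also proves the lower half of the first claim.

**Upper bound.** Let $(\theta,\alpha,l)$ be a draw from the hierarchical posterior. Jointly with $D_n$, it has the same law as the truth jointly with $D_n$. This has two consequences.

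First, given $\epsilon'>0$, by (2) there is a constant $B$ such that, with probability at least $1-\epsilon'$, we have $\theta\le B$ and both $l$ and $g$ are bounded by $Be^{B|z|^2}$ on $\mathbb C$.

Second, by the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one the distribution functions of $Y_1$ under the draw and under the truth are both within $\sqrt{\log n/n}$ of the empirical one.

On these events $\|e^{-\Lambda}-e^{-\Lambda_*}\|\le C\sqrt{\log n/n}$. Once $n$ exceeds a threshold depending only on the truth and $B$, the draw therefore lies in $\mathcal S_n$ with $b=1$. Beyond a threshold of the same kind, Proposition 5 and (13) give $\sqrt n|\theta-\theta_*|\le e^{(1+\epsilon)\gamma_n}$. Hence
$$\limsup_{n\to\infty}\mathbf P\big(\sqrt n|\theta-\theta_*|>e^{(1+\epsilon)\gamma_n}\big)\le\epsilon'.$$
Since $\epsilon'$ is arbitrary, the proof is complete. ∎
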